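\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}
\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\EE{\mathbb{E}}
\newcommand\m{\mathbf{m}}
\newcommand\ch{\mathcal{H}}
\newcommand\cB{\mathcal{B}}
\newcommand\cG{\mathcal{G}}
\newcommand\lea{<^{+}}
\newcommand\lel{<^{\log}}

\title{A Short Proof of Epstein's Theorems on the\\ Conditional Complexity of Sets of Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a finite nonempty set of strings with $k=\lceil\log|X|\rceil$, and suppose that the conditional prefix complexities between its members are at most $l>k$. Epstein proved that some member has complexity at most $2(l-k)+\I(X:\ch)$ given any member, up to an error logarithmic in this bound. Here $\I(X:\ch)$ is the mutual information of $X$ with the halting sequence. We give a short proof of this theorem and of its average-case companion, with the same coefficients and precision. It consists of one expectation estimate, one greedy procedure, and textbook facts about prefix complexity. It does not use stochasticity, left-total machines, time-bounded complexity, or the Epstein--Levin theorem.
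\end{abstract}

\section{Introduction}

Romashchenko \cite{Rom03} showed that if many strings are all close to one another in conditional complexity, then they have a common core: a string that is simple given any one of them. The core need not be one of the strings. Epstein \cite{Eps19} asked when a member of the set can be simple given all the members.

Let $X$ be a finite nonempty set of strings, let $k=\lceil\log|X|\rceil$, and let $l>k$. Following \cite{Eps19}, call $X$
\begin{enumerate}
\item a $(k,l)$ \emph{bunch} if $\K(x|y)\le l$ for all $x,y\in X$;
\item a $(k,l)$ \emph{batch} if $\E_{y\in X}[\K(x|y)]\le l$ for all $x\in X$.
\end{enumerate}
Here $\K$ is prefix complexity and $\E_{y\in X}$ is the uniform average. Epstein's answer is given by two theorems. In both, $\lel$ allows an error logarithmic in the right side, and no separate dependence on $k$, $l$, or the lengths of the strings.

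\medskip
\noindent\textbf{Bunch Theorem} \cite{Eps19}. \emph{Every $(k,l)$ bunch $X$ has a member $x$ with}
\[\max_{y\in X}\K(x|y)\lel 2(l-k)+\I(X:\ch).\]

\noindent\textbf{Batch Theorem} \cite{Eps19}. \emph{Every $(k,l)$ batch $X$ has a member $x$ with}
\[\E_{y\in X}[\K(x|y)]\lel l-k+\I(X:\ch).\]

The information term is needed. As noted in \cite{Eps19}, the incompressible strings of length $n$ form a bunch with $l-k=O(\log n)$, yet each of them has complexity at least $n-O(\log n)$ given some other one.

This paper proves both theorems by one argument. To each string $y$ we attach a list of strings, so that, given $y$, a string can be named by its position. Suitable random lists have a fair chance of placing one member of a batch $X$ early, on average, in the lists of the members of $X$ (Section~\ref{sec:rank}). A greedy search replaces the random lists by lists of complexity about $\I(X:\ch)$ (Section~\ref{sec:greedy}). This proves the batch theorem, even when $\K(x|y)\le l$ is assumed only on average over both $x$ and $y$ (Section~\ref{sec:batch}). The bunch theorem then follows from the batch theorem by Jensen's inequality (Section~\ref{sec:bunch}).

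\section{Related Work}

The only earlier proofs of the two theorems known to us are those of \cite{Eps19}, where they are proved separately. Both proofs pass to a time-bounded complexity defined by a left-total machine, work with the stochasticity of $X$, bound the stochasticity by information with $\ch$, and then remove the time bound. The batch proof also invokes the Epstein--Levin theorem \cite{EL11,Lev16}. That theorem has a game proof \cite{MSV12} and a proof without left-total machines \cite{Eps22}, both of which still work with stochasticity.

Several ideas below come from earlier work. Epstein \cite{Eps19} already gives strings independent random labels in order to favor one member of $X$. Sorting by a random label divided by a probability is the method of Li and El Gamal \cite{LE18}. Our rank estimate \eqref{eq:rank} is an elementary finite version of the generalized Poisson matching lemma of Li and Anantharam \cite[Lemma~3]{LA18}. Enumerating a short list of objects that covers most of a family is a technique used by Vereshchagin and Vit\'anyi \cite{VV10} and in the proofs of the Epstein--Levin theorem \cite{Lev16,MSV12}. The sum over paths of length two in Section~\ref{sec:bunch} occurs in step 11 of Epstein's bunch proof, and in counting form in Romashchenko's work \cite[Lemma~1]{Rom21}.

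The simplification has two sources. First, the covering is done greedily against the weights $2^{-\K(X)}$ themselves, with objects whose quality can be checked without knowing $\K$. Second, the sum over paths is applied to the conclusion of the batch theorem, so bunches need no construction of their own.

\section{Conventions}

Logarithms are binary. The letters $X,Y,S$ denote finite nonempty sets of binary strings. Finite objects are identified with their codes under a fixed computable encoding. Prefix complexity $\K$ and the halting sequence $\ch$ refer to a fixed universal prefix machine, and $\I(X:\ch)=\K(X)-\K(X|\ch)\ge -O(1)$.

We write $g\lea f$ for $g\le f+O(1)$, and $g\lel f$ for $g\le f+O(\log(|f|+2))$. The constants depend only on the machine and the encoding. If $s\ge2$ and $s\le f+O(\log s)$, then $s\le 2f+O(1)$, and hence $s\lel f$.

Apart from concatenating prefix programs, we use only the following standard facts \cite{LV08}.
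\begin{itemize}
\item \emph{Kraft's inequality.} $\sum_x2^{-\K(x|y)}\le1$ for every $y$.
\item \emph{Integers.} $\K(n)\lea\log n+2\log(1+\log n)$ for $n\ge1$.
\item \emph{Computability.} The function $2^{-\K(x|y)}$ is lower semicomputable. The oracle $\ch$ decides every enumerable set, and so computes $\K$.
\item \emph{Coding theorem.} If $P\ge0$ is lower semicomputable and $\sum_xP(x|y)\le1$ for all $y$, then $\K(x|y)\le-\log P(x|y)+c_P$ for a constant $c_P$. This also holds when both $P$ and $\K$ have access to $\ch$.
\end{itemize}

The \emph{gap} of a set $X$ is
\[\Delta(X)=\E_{x\in X}\E_{y\in X}[\K(x|y)]-\log|X|.\]
By Jensen's and Kraft's inequalities, $\Delta(X)\ge0$. A $(k,l)$ batch has $|X|>2^{k-1}$, so its gap is at most $l-k+1$.

\section{Random Rankings}\label{sec:rank}

\begin{dff}[Rankings]
A \emph{ranking} $r$ consists of a set $S$ and, for each $y\in S$, a linear order on $S$. Let $r(x|y)\in\{1,\dots,|S|\}$ be the position of $x$ in the order attached to $y$. For an integer $d$, the ranking \emph{$d$-serves} $X$ if $X\subseteq S$ and some $x\in X$ satisfies $\E_{y\in X}[\log r(x|y)]\le d$.
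\end{dff}

A ranking is a finite object. Whether it $d$-serves $X$ is decidable, since the inequality says that $\prod_{y\in X}r(x|y)\le2^{d|X|}$.

\begin{lmm}\label{lem:rank}
For every $S$ there is a random ranking on $S$ with the following property. For each $X\subseteq S$ and each integer $d\ge\Delta(X)+2$, it $d$-serves $X$ with probability at least $1/d$.
\end{lmm}

\begin{proof}
Give each $z\in S$ an independent label $u_z$, uniform in $(0,1)$, and write $\EE$ for expectation over the labels. For each $y\in S$, order the strings $z\in S$ by increasing $u_z2^{\K(z|y)}$. Ties have probability zero.

Let $n=|X|$, and let $a$ be the member of $X$ with the smallest label. Then $a$ is uniform in $X$, and $\EE[u_a]=1/(n+1)$. Given $a$ and $u_a$, every other label is uniform in $(u_a,1)$ or in $(0,1)$. In either case it is below a number $t\ge0$ with probability at most $t$. So, for fixed $y\in X$, a string $z\ne a$ precedes $a$ with conditional probability at most $u_a2^{\K(a|y)-\K(z|y)}$. Summing over $z$ by Kraft's inequality gives
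\begin{equation}\label{eq:rank}
\EE[\,r(a|y)\mid a,u_a\,]\le1+u_a2^{\K(a|y)}.
\end{equation}
Since $a$ is uniform, Kraft's inequality also gives $\EE[2^{-\K(a|y)}]\le1/n$. Hence
\[\EE\big[r(a|y)\,2^{-\K(a|y)}\big]\le\EE\big[2^{-\K(a|y)}\big]+\EE[u_a]\le 2/n,\]
and by Jensen's inequality
\[\EE[\log r(a|y)]\le\E_{x\in X}[\K(x|y)]-\log n+1.\]
Now average over $y\in X$. The nonnegative random variable $\E_{y\in X}[\log r(a|y)]$ has mean at most $\Delta(X)+1\le d-1$. By Markov's inequality it exceeds $d$ with probability at most $1-1/d$.
\end{proof}

\section{Greedy Covering}\label{sec:greedy}

The random ranking above is defined using the uncomputable function $\K$. The next proof never samples it, and uses it only to know that good rankings exist.

\begin{lmm}\label{lem:greedy}
For every $X$ and every integer $d\ge\Delta(X)+2$, there is a ranking $r$ that $d$-serves $X$ and satisfies $d+\K(r)\lel d+\I(X:\ch)$.
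\end{lmm}

\begin{proof}
Give each set $Y$ the weight $w(Y)=2^{-\K(Y)}$. The weight of a family is the sum of the weights of its members, and is at most $1$. For an integer $j\ge0$, run the following procedure, starting with all sets unmarked.
\begin{quote}
Search for a ranking $r$ and a finite family of unmarked sets, all $d$-served by $r$, whose weight exceeds $2^{-j}$. When they are found, print $r$, mark the sets in the family, and repeat.
\end{quote}
Serving is decidable and $w$ is lower semicomputable. So, given $d$ and $j$, the search can be carried out by dovetailing, and it succeeds whenever a solution exists.

\medskip
\noindent\textbf{(1).} \emph{Marked sets are served by simple rankings.}
The marked families are disjoint and each weighs more than $2^{-j}$. So fewer than $2^j$ rankings are printed, after which the search runs forever. A printed ranking is determined by $d$, $j$, and a $j$-bit index. Thus every marked set is $d$-served by a ranking $r$ with
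\begin{equation}\label{eq:marked}
\K(r)\le j+O(\log(d+j)).
\end{equation}

\noindent\textbf{(2).} \emph{Unmarked sets of small gap have little weight.}
Let $\cB$ be the family of sets $Y$ that are never marked and satisfy $\Delta(Y)+2\le d$. Take a finite nonempty $\cG\subseteq\cB$, and apply Lemma~\ref{lem:rank} with $S=\bigcup\cG$. The expected weight of the members of $\cG$ that are $d$-served is at least $w(\cG)/d$, so some ranking $d$-serves at least that much weight. Since the last search never succeeds, $w(\cG)/d\le2^{-j}$. As $\cG$ was arbitrary, $w(\cB)\le d\,2^{-j}$.

\medskip
\noindent\textbf{(3).} \emph{The halting sequence shortens their descriptions.}
Given $d$, $j$, and $\ch$, we can compute $\K$, test whether $\Delta(Y)+2\le d$ (an inequality between integers after clearing denominators and exponentiating), and decide whether $Y$ is ever marked. So we can compute the function that equals $2^jw(Y)/d$ on $\cB$ and $0$ elsewhere. Its sum is at most $1$ by step (2). The coding theorem, together with descriptions of $d$ and $j$, gives $\K(Y|\ch)\le\K(Y)-j+O(\log(d+j))$ on $\cB$. That is,
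\begin{equation}\label{eq:unmarked}
j\le\I(Y:\ch)+O(\log(d+j))\qquad\text{for all }Y\in\cB.
\end{equation}

\noindent\textbf{(4).} \emph{The choice of $j$.}
By inequality \eqref{eq:unmarked}, the procedure marks $X$ when $j$ is large enough. Take the least $j$ for which it does. Nothing is marked when $j=0$, so $j\ge1$. Inequality \eqref{eq:unmarked} for $j-1$ gives
\[d+j\le d+\I(X:\ch)+O(\log(d+j)).\]
Therefore $d+j\lel d+\I(X:\ch)$, and inequality \eqref{eq:marked} finishes the proof.
\end{proof}

\section{Batches}\label{sec:batch}

The batch condition enters only through the gap, so the result can be stated for arbitrary sets.

\begin{thr}\label{thr:batch}
For every finite nonempty set of strings $X$,
\[\min_{x\in X}\E_{y\in X}[\K(x|y)]\lel\Delta(X)+\I(X:\ch).\]
In particular, if $X$ is a $(k,l)$ batch, the left side is $\lel l-k+\I(X:\ch)$.
\end{thr}

\noindent\textbf{Informal Proof.} \emph{Describe the ranking of Lemma~\ref{lem:greedy}, and then a position in the list of $y$.}

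\begin{proof}
Let $d=\lceil\Delta(X)\rceil+2$. Take $r$ from Lemma~\ref{lem:greedy}, and take $x\in X$ with $\E_{y\in X}[\log r(x|y)]\le d$. Given $y\in X$, the string $x$ can be computed from $r$ and the integer $r(x|y)$. Hence
\[\K(x|y)\lea\K(r)+\log r(x|y)+2\log(1+\log r(x|y)).\]
Averaging over $y$ and using the concavity of the logarithm,
\[\E_{y\in X}[\K(x|y)]\lea\K(r)+d+2\log(1+d)\lel\Delta(X)+\I(X:\ch).\]
For a $(k,l)$ batch, $\Delta(X)\le l-k+1$.
\end{proof}

\section{Bunches}\label{sec:bunch}

In a bunch, a string that is simple on average given the members is simple given each member, at an extra cost of $l-k+O(1)$ bits.

\begin{thr}\label{thr:bunch}
If $X$ is a $(k,l)$ bunch, then $\min_{x\in X}\max_{y\in X}\K(x|y)\lel2(l-k)+\I(X:\ch)$.
\end{thr}

\noindent\textbf{Informal Proof.} \emph{From $y$ one reaches any $z\in X$ with $l$ bits, and then goes on to the string $x$ of Theorem~\ref{thr:batch}. There are about $2^k$ choices of $z$, and adding up their probabilities saves $k$ bits.}

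\begin{proof}
A $(k,l)$ bunch is a $(k,l)$ batch, so Theorem~\ref{thr:batch} gives $x\in X$ with
\[A:=\E_{z\in X}[\K(x|z)]\lel l-k+\I(X:\ch).\]
Define $P(v|y)=\sum_z2^{-\K(v|z)-\K(z|y)}$, where $z$ ranges over all strings. This function does not depend on $X$ and is lower semicomputable. By Kraft's inequality, $\sum_vP(v|y)\le1$. For every $y\in X$, the bunch condition and Jensen's inequality give
\[P(x|y)\ge2^{-l}\sum_{z\in X}2^{-\K(x|z)}\ge2^{-l}\,|X|\,2^{-A}\ge2^{k-1-l-A}.\]
By the coding theorem, $\K(x|y)\lea l-k+A\lel2(l-k)+\I(X:\ch)$.
\end{proof}

\section{Discussion}

In \cite{Eps19}, the decoder rebuilds its code from the random labels and from values of the complexity function. These values must be computable, which leads to a time bound and to the lemmas that later remove it. A ranking records the finished code, so neither the decoder nor the search needs to know how it was made. Its size does not matter, because it is described by its index among the printed rankings.

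The greedy procedure also does the work of the Epstein--Levin theorem, and in fact proves its logarithmic form. Run the procedure with strings in place of rankings, letting $x$ serve $Y$ when $x\in Y$. For each $x$, the sets that contain $x$ and are never marked weigh at most $2^{-j}$. Multiply by $2^{-\K(x)}$ and sum over $x$. With $\m(Y)=\sum_{x\in Y}2^{-\K(x)}$, this shows that $2^jw(Y)\m(Y)$ has sum at most $1$ over the sets that are never marked. Steps (3) and (4) of Lemma~\ref{lem:greedy}, applied to this function, give
\[\min_{x\in Y}\K(x)\lel-\log\m(Y)+\I(Y:\ch).\]
The finer bounds in terms of stochasticity in \cite{Lev16,MSV12} are not recovered by this argument.

\end{document}
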